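# When Can Test-Set Imbalance Inflate a Precision-Based Index? Exact Range, Thresholds and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro Precision, macro-F1 and AURPC-OVA change with the class proportions of the test set even when the classifier is fixed. We ask when this change works in the classifier's favor. For classifiers whose class-wise Recall and Precision all equal $r$ on balanced data, we determine the exact range of these indices over test sets with class ratio at most $T$. Imbalance can raise macro Precision for such a classifier if and only if $1-r>1/\ln T-1/(T-1)$. The required ratio is therefore asymptotically $e^{1/(1-r)}$, whereas mild imbalance already lowers the index substantially. For an arbitrary classifier, we bound the gain in terms of a flow computed from its confusion matrix. In particular, a test set at which macro Precision is stationary is globally the most favorable one if no class-wise Precision is below $1-\Phi/5$, where $\Phi$ is the conductance of the flow. Finally, for every rational $r\in[1/2,1)$ and every $\eta>0$, it is Unique-Games-hard to distinguish classifiers whose macro Precision never exceeds $r+\eta$ from those for which it can reach $1-\eta$.

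## 1. Introduction

### 1.1. Overview

A performance index is meant to describe a classifier, but it may also reflect how many test points were drawn from each class. Mullick, Datta, Dhekane and Das [1] call this *Type 1 distortion*. They measure imbalance by the Ratio of Representatives in the Test set (RRT), the largest class size divided by the smallest.

Among the indices they study, the geometric and arithmetic means of the class-wise Recalls, GMean and ACSA, are free of this distortion. AURPC-OVA, the average of ACSA and macro Precision, is not. Their remedy, mAURPC-OVA, is the value that AURPC-OVA would take on a balanced test set. The present article concerns the sign and size of the difference between the index and its remedy.

### 1.2. Background

Invariance under a change of class proportions is well studied [1, 2, 3, 4]. For two classes, so is the dependence of Precision on the class ratio, which is monotone [5, 6, 7]. For $C$ classes, Opitz [3] notes that a change of proportions can move macro Precision by almost $1-1/C$. His example restricts neither the accuracy nor the imbalance.

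The closest mathematical work comes from ecology. Let $r_{ij}$ be the rate at which class $i$ is predicted as $j$, and let $x$ list the class sizes. Then $C$ times macro Precision equals
$$\sum_i \frac{x_i}{(Zx)_i},\qquad Z_{ij}=\frac{r_{ji}}{r_{ii}},$$
which is the diversity of order zero of Leinster and Cobbold [8]. For **symmetric** $Z$, Leinster and Meckes [9] characterize its maximum over unrestricted $x$. They show that the problem includes the independence number of a graph. They also solve it in polynomial time when $Z$ is strictly diagonally dominant. Similar sums arise in wireless power control, where special cases are solved through the Friedland–Karlin inequalities [10, 11].

Confusion matrices are often diagonally dominant but seldom symmetric, and real test sets have bounded RRT. We know of no earlier determination of the range of the index in this setting.

### 1.3. Motivation

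In the two-class illustration of [1], Precision falls as RRT grows. One might hope that an imbalanced test set is always conservative, at least for a good classifier that favors no class. This is false.

**Example 1.** Arrange $C$ classes in a cycle. Suppose that 90% of each class is labelled correctly and the rest is assigned to the next class. GMean, ACSA and mAURPC-OVA all equal $0.9$. Now list the classes along the cycle and make each one 100 times larger than the one before it. For $C=2$, macro Precision falls to about $0.54$. For $C=100$, all classes but one have Precision $900/901$, and macro Precision rises above $0.988$.

The second test set is enormously imbalanced, the errors run in one direction, and each class is confused with very few others. We show that inflation needs a quantitative form of each of these features.

### 1.4. Contribution

1. Theorem 1 gives three bounds on the gain for an arbitrary classifier. They involve the size of the imbalance, the direction of the errors, and their conductance. The first two are sharp, and the constant in the third is optimal within a factor of $5/2$.
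2. Theorem 2 gives the exact range of macro Precision, and hence of AURPC-OVA, for classifiers that favor no class. It covers every accuracy and every bound on RRT.
3. Theorem 3 shows that, under the Unique Games Conjecture, neither of the trivial bounds on the largest value can be improved efficiently.
4. Corollary 1 transfers these results to macro-F1.

**Table 1.** Relation to earlier work.

| Topic | Earlier work | This article |
|---|---|---|
| Size of the distortion | Nonzero [1], and can approach $1-1/C$ [3] | Exact range given accuracy and RRT |
| Most favorable test set | Symmetric matrices [9] | Criteria that need no symmetry |
| Complexity under diagonal dominance | Polynomial if symmetric [9] | Optimal inapproximability without symmetry |

Section 2 introduces the notation, Sections 3–5 contain the analysis, and Section 6 discusses its use.

## 2. Quantities governing the distortion

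Let $M=[m_{ij}]$ be a $C\times C$ confusion matrix, where $m_{ij}$ counts the points of class $i$ predicted as $j$. Its row sums are $n_i$ and its column sums are $k_i$. We assume that every $m_{ii}$ is positive and that some error occurs. We allow real entries, since our indices are continuous and unchanged by a common scaling.

**Assumption 1** (as in [1]). Changing the test set preserves the rates $m_{ij}/n_i$. It therefore replaces $M$ by $M^b=[b_im_{ij}]$ for some $b\in(0,\infty)^C$.

**Definition 1.** Macro Precision, ACSA and AURPC-OVA are, respectively,
$$\zeta(M)=\frac1C\sum_i\frac{m_{ii}}{k_i},\qquad \alpha(M)=\frac1C\sum_i\frac{m_{ii}}{n_i},\qquad \kappa_a=\frac{\alpha+\zeta}{2}.$$

Since $\alpha(M^b)=\alpha(M)$, the distortion of $\kappa_a$ is exactly half that of $\zeta$. We work with $\zeta$, and write
$$u_i=\ln b_i,\qquad t_{ji}=u_i-u_j.$$

**Definition 2.** The *error flow* of $M$ gives the arc $j\to i$, for $j\ne i$, the weight
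$$\nu_{ji}=\frac{m_{ii}m_{ji}}{k_i^2}.$$

1. Its *advantage* is $\operatorname{adv}(\nu)=\max_{\prec}\sum_{j\prec i}(\nu_{ji}-\nu_{ij})$, where $\prec$ ranges over the linear orders of the classes.
2. $M$ is *stationary* if $\sum_j\nu_{ji}=\sum_j\nu_{ij}$ for every $i$.
3. For stationary $M$, put $\operatorname{vol}(S)=\sum_{i\in S}\sum_j\nu_{ji}$. The *conductance* is
$$\Phi=\min_S\frac{\sum_{j\notin S,\ i\in S}\nu_{ji}}{\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}}\le1,$$
where $S$ ranges over the sets for which the denominator is positive.

The differential of $u\mapsto\zeta(M^b)$ at $u=0$ is $\frac1C\sum\nu_{ji}t_{ji}$. Thus $M$ is stationary exactly when the distortion vanishes to first order. Otherwise an arbitrarily small change of proportions raises the index.

**Definition 3.** A classifier is *regular with accuracy* $r\in(0,1)$ if its matrix of rates is
$$R=rI+(1-r)W,$$
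where $W=[w_{ij}]$ is doubly stochastic with zero diagonal.

Equivalently, every class has Recall and Precision $r$ on a balanced test set. GMean, ACSA and mAURPC-OVA then all equal $r$. The matrix $R$ is stationary, with $\nu=r(1-r)W$. On a test set with class sizes $x$, the confusion matrix is $R^x$.

## 3. Analysis of the distortion for an arbitrary classifier

Define
$$\theta(t)=\frac1t-\frac1{e^t-1},\qquad\theta(0)=\frac12.$$
We have $\theta(-t)=1-\theta(t)$, and $\theta'(t)=-t^{-2}+(2\sinh(t/2))^{-2}<0$ for $t\neq0$. Hence $\theta$ decreases from $1$ to $0$ on the real line. For $q\in(0,1)$, define $L^*=L^*(q)$ by $\theta(L^*)=1-q$, and put
$$G(t)=G_q(t)=\frac{e^t-1}{qe^t+1-q}.$$
Let $\sigma(z)=1/(1+e^{-z})$. We need two supporting lemmas.

**Lemma 1.** Let $a=\ln\frac{q}{1-q}$.

1. We have $q+q(1-q)G(t)=\sigma(a+t)$. Thus $G$ is increasing, and it is concave on $[-a,\infty)$. Also $G(0)=0$, $G'(0)=1$ and $G(\infty)=1/q$. For each $t$, the value $G_q(t)$ is nonincreasing in $q$.
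2. For $t\ne0$, we have $G(t)\le t$ if and only if $t\ge-L^*$. Moreover, $G(-L^*)=-L^*$.
3. If $q\ge1/2$ and $t\ge0$, then $G(-t)\le-G(t)$.
4. If $q\ge4/5$, then $(1-q)L^*>0.9$ and $\int_0^\infty-\ln(1-G'(t))\,dt<2.25$.

*Proof.* The first statement follows by substitution and from $\partial_qG=-G^2$.

For the second, $G(t)$ and $t$ have the same sign, and $1/G(t)-1/t=q-\theta(t)$. So $G(t)\le t$ is equivalent to $\theta(t)\le q=\theta(-L^*)$, and the cases of equality correspond.

For the third, $-G(-t)=(e^t-1)/(q+(1-q)e^t)$. This denominator is at most $qe^t+1-q$.

For the fourth, $\theta(4)>1/5$ gives $L^*>4$. Therefore
$$(1-q)L^*=1-\frac{L^*}{e^{L^*}-1}>1-\frac4{e^4-1}>0.9.$$
With $\delta=(1-q)/q\le1/4$, differentiation gives
$$1-G'(t)=\frac{(1-e^{-t})(1-\delta^2e^{-t})}{(1+\delta e^{-t})^2}.$$
For $0\le c\le1$ we have $\int_0^\infty-\ln(1-ce^{-t})\,dt=\sum_{n\ge1} c^n/n^2\le c\pi^2/6$. Also $\int_0^\infty\ln(1+\delta e^{-t})\,dt\le\delta$. The required integral is thus at most $(1+\delta^2)\pi^2/6+2\delta<2.25$. ∎

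**Lemma 2.** Let $q=\min_i m_{ii}/k_i$. For every $b$,
$$\zeta(M^b)-\zeta(M)\le\frac1C\sum_{j\ne i}\nu_{ji}\,G_q(t_{ji}).\tag{1}$$

*Proof.* Put $q_i=m_{ii}/k_i$ and $f_i=k_i-m_{ii}$. A class with $f_i=0$ contributes nothing to either side. For any other class, Jensen's inequality bounds the new Precision:
$$\frac{m_{ii}}{m_{ii}+\sum_{j\ne i}m_{ji}e^{-t_{ji}}}
\le\sum_{j\ne i}\frac{m_{ji}}{f_i}\cdot\frac{m_{ii}}{m_{ii}+f_ie^{-t_{ji}}}
=q_i+\sum_{j\ne i}\nu_{ji}G_{q_i}(t_{ji}).$$
Now use $G_{q_i}\le G_q$ and average over $i$. ∎

**Theorem 1.** Let $M$ be any confusion matrix, and let $q$ be its smallest class-wise Precision. Put $\Delta=\zeta(M^b)-\zeta(M)$.

1. If $\max_i b_i/\min_i b_i\le T$ and $1-q\le\theta(\ln T)$, then $\Delta\le\frac1C\sum\nu_{ji}t_{ji}$. In particular, $\Delta\le0$ if $M$ is stationary.
2. If $q\ge1/2$, then $\Delta\le\operatorname{adv}(\nu)/(qC)$ for every $b$.
3. If $M$ is stationary and $1-q\le\Phi/5$, then $\Delta\le0$ for every $b$.

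*Proof.* 1) Every $t_{ji}$ is at least $-\ln T\ge-L^*$. Apply Lemma 1(2) in (1).

2) We round $u$ to an order by the standard device of a randomly shifted grid. Since $G'(\infty)=0$,
$$G(t)=\int_0^\infty\min(t,s)\,(-G''(s))\,ds\qquad(t\ge0).$$
Here $-G''\ge0$ because $q\ge1/2$. Letting $t\to\infty$ shows that $-qsG''(s)$ is a probability density on $(0,\infty)$.

Draw $s$ from this density. Cut the real line into cells of length $s$ with a uniformly random offset. Order the classes by the cells containing their $u_i$, breaking ties uniformly at random. If $t_{ji}=t\ge0$, then
$$\Pr(j\prec i)-\Pr(i\prec j)=\mathbb E\min(t/s,1)=qG(t).$$
If $t_{ji}=t<0$, this difference is $-qG(-t)$, which is at least $qG(t)$ by Lemma 1(3). Multiplying by $\nu_{ji}$ and summing gives $q\sum\nu_{ji}G(t_{ji})\le\operatorname{adv}(\nu)$. The claim follows from (1).

3) We work with level sets of $u$, as in proofs of Cheeger's inequality (see [12]). Consider only arcs $\omega$ of positive weight. Call $\omega$ *rising* if $t_\omega>0$, *gentle* if $-L^*\le t_\omega<0$, and *steep* if $t_\omega<-L^*$. Let $B$ be the total weight of the steep arcs. If $B=0$, Lemma 1(2) and stationarity prove the claim, so assume $B>0$. The steep arcs lose at least $L^*B$ in (1). We show that the other arcs gain at most $4.5B/\Phi$.

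*Cancelling rising arcs against gentle arcs.* Let $S_h=\{i:u_i>h\}$. An arc *crosses* the level $h$ if exactly one of its ends lies in $S_h$. The levels crossed by $\omega$ form an interval of length $|t_\omega|$.

Let $c_h$ be the weight of the rising arcs crossing $h$. By stationarity, the other arcs crossing $h$ also have total weight $c_h$. The gentle ones among them therefore have weight at least $(c_h-B)_+$.

For a rising arc, set
$$c(\omega)=\min\{c_h:\omega\text{ crosses }h\}>0,\qquad y_\omega=\big(1-B/c(\omega)\big)_+.$$
The sum of $\nu_\omega y_\omega$ over the rising arcs crossing $h$ is at most $(c_h-B)_+$. Integrating over $h$ gives
$$\sum_{\text{rising}}\nu_\omega y_\omega t_\omega\le\sum_{\text{gentle}}\nu_\omega|t_\omega|.$$
By Lemma 1, $G(t_\omega)\le-|t_\omega|$ on gentle arcs and $G(t_\omega)\le-L^*$ on steep arcs. Hence
$$\sum_\omega\nu_\omega G(t_\omega)\le\sum_{\text{rising}}\nu_\omega H\big(c(\omega)/B\big)-L^*B,\tag{2}$$
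where
$$H(z)=\sup_{t\ge0}\big[G(t)-(1-1/z)_+\,t\big]=\int_0^\infty\big(G'(t)-(1-1/z)_+\big)_+\,dt.$$
The last equality uses concavity. The function $H$ is nonnegative and nonincreasing on $(0,\infty)$.

*Few arcs cross a level of small weight.* Suppose that a rising arc has $c(\omega)\le c$. It crosses some $h$ with $c_h\le c$, so $S_h$ or $S_h^c$ has volume at most $c/\Phi$. Its head lies in $S_h$ and its tail lies in $S_h^c$.

The sets $S_h$ are nested. All arcs of the first kind therefore have their heads in one set of volume at most $c/\Phi$. Likewise, all arcs of the second kind have their tails in one such set. Thus the rising arcs with $c(\omega)\le c$ have total weight at most $2c/\Phi$. Integrating this bound over the superlevel sets of $H$ yields
$$\sum_{\text{rising}}\nu_\omega H\big(c(\omega)/B\big)\le\frac{2B}{\Phi}\int_0^\infty H(z)\,dz.\tag{3}$$

*Evaluating the integral.* For $0<g<1$,
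$$\int_0^\infty\big(g-(1-1/z)_+\big)_+dz=g+\int_1^{1/(1-g)}\Big(g-1+\frac1z\Big)dz=-\ln(1-g).$$
Since $\Phi\le1$, we have $q\ge4/5$. Tonelli's theorem and Lemma 1(4) give $\int_0^\infty H<2.25$. The same lemma gives $L^*>0.9/(1-q)\ge4.5/\Phi$. By (3), the right side of (2) is negative, and (1) completes the proof. ∎

Thus, for an accurate classifier, the first-order term remains an upper bound over an exponentially large range of class ratios. If the errors are also well spread, every stationary test set is a global maximizer, although $\zeta$ is not concave in $u$.

## 4. Analysis of the exact range for regular classifiers

In this section $G$, $a$ and $L^*$ are taken with $q=r$.

**Theorem 2.** Let $r\in(0,1)$, $T>1$, $L=\ln T$ and $D=(1-r)(T-1)$. Consider all regular classifiers of accuracy $r$, with any number of classes, on all test sets with RRT at most $T$.

1. The supremum of macro Precision is
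$$U(r,T)=\sup_{\ell=1,2,\dots}\ \frac1{\ell+1}\left(\frac{\ell r}{r+(1-r)T^{-1/\ell}}+\frac r{r+(1-r)T}\right).$$
2. We have $U(r,T)\ge r$, with strict inequality if and only if
$$1-r>\frac1{\ln T}-\frac1{T-1}.$$
3. With $C$ classes, macro Precision is at most $\max(r,1-1/C)$, whatever the value of $T$.
4. The infimum of macro Precision is
$$\Lambda(r,T)=r-r\max_{0<s_1,s_2\le D}\ \frac{s_1s_2}{s_1+s_2}\left(\frac1{1+s_1}-\frac1{T-s_2}\right).$$

*Proof.* Scale the class sizes so that $x\in[1,T]^C$. The Precision of class $i$ is
$$p_i=\frac{rx_i}{rx_i+(1-r)y_i},\qquad y_i=\sum_jw_{ji}x_j.$$

1) Take classes $0,\dots,\ell$ with sizes $T^{i/\ell}$, and send the errors of class $i$ to class $i+1$ modulo $\ell+1$. This attains the $\ell$-th term of the supremum. The terms tend to $r$, so $U\ge r$.

For the upper bound, note that $p_i$ is convex in $W$. By Birkhoff's theorem, $W$ is a convex combination of permutation matrices. These have no fixed points, because $W$ has zero diagonal. It therefore suffices to bound the mean Precision on a single cycle of $n$ classes, where $2\le n\le C$.

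Put $u_i=\ln x_i$ and $t_i=u_i-u_{i-1}$, with indices modulo $n$. Then $p_i=\sigma(a+t_i)$. Among the maximizers of $\sum_i\sigma(a+t_i)$ over $u\in[0,L]^n$, choose one with the most coordinates in $\{0,L\}$. By translation invariance it has at least one.

Suppose that $0<u_i<L$. The first-order condition $\sigma'(a+t_i)=\sigma'(a+t_{i+1})$ gives either $t_i=t_{i+1}$ or $t_i+t_{i+1}=-2a$. In the second case $p_i+p_{i+1}=1$ for every value of $u_i$. We could then move $u_i$ to $0$, contrary to our choice. So $t_i=t_{i+1}$, and the second-order condition gives $t_i\ge-a$.

Cut the cycle at the coordinates in $\{0,L\}$. Each piece is a single step of size zero, an ascent from $0$ to $L$ in equal steps, or a descent from $L$ to $0$ in equal steps. A zero step has Precision $r$. Ascents and descents are equally many, so we pair them. Consider an ascent of $\ell$ steps paired with a descent of $\ell'$ steps.

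- If $\ell'=1$, their mean Precision is the $\ell$-th term of $U$.
- If $\ell'\ge2$, the descent has an interior coordinate, so $-a\le-L/\ell'<0$. All steps of the pair then lie where $\sigma(a+\cdot)$ is concave. They sum to zero, so their mean Precision is at most $\sigma(a)=r$.

This proves the first statement.

2) The $\ell$-th term exceeds $r$ exactly when $\ell G(L/\ell)+G(-L)>0$. If $L\le L^*$, Lemma 1(2) bounds this expression by $L-L=0$. If $L>L^*$, it tends to $L+G(-L)>0$ as $\ell\to\infty$. Finally, $L>L^*$ is equivalent to $1-r>\theta(L)$.

3) Only the pairs with $\ell'=1$ need attention, and for these $\ell+1\le C$. Their total Precision is $\psi(L)$, where $\psi(s)=\ell\sigma(a+s/\ell)+\sigma(a-s)$. For $s>0$, the derivative $\psi'(s)$ has the sign of
$$(a-s)^2-(a+s/\ell)^2=s(1+1/\ell)\big(s(1-1/\ell)-2a\big).$$
This sign never changes from positive to negative. Hence
$$\psi(L)\le\max\{\psi(0),\psi(\infty)\}=\max\{(\ell+1)r,\ \ell\},$$
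which gives the claim.

4) Put $z_i=rx_i+(1-r)y_i$. Since $W$ is doubly stochastic, $y_i\in[1,T]$ and $\sum z_i=\sum x_i$. For every real $\mu$ it follows that
$$\frac{\zeta(R^x)}r=\frac1C\sum_i\Big(\frac{x_i}{z_i}+\mu(z_i-x_i)\Big).$$
With $y_i$ held fixed, each summand is concave in $x_i$. It is therefore at least the smaller of its values at $x_i=1$ and $x_i=T$. Consequently $\zeta(R^x)/r\ge\min\{h_1(\mu),h_2(\mu)\}$, where
$$h_1(\mu)=\min_{0\le s_1\le D}\Big(\frac1{1+s_1}+\mu s_1\Big),\qquad h_2(\mu)=\min_{0\le s_2\le D}\Big(\frac T{T-s_2}-\mu s_2\Big).$$

Both functions are continuous. Also $h_1(0)<1=h_2(0)$ and $h_1(1)=1>h_2(1)$. So they take a common value $h$ at some $\mu\in(0,1)$, and $\zeta(R^x)\ge rh$.

Because $\mu<1$, we have $h=h_1(\mu)<1$. Both minimized expressions equal $1$ at zero, so the minimizers $s_1,s_2$ are positive. Averaging the two expressions with weights proportional to $s_2$ and $s_1$ cancels $\mu$ and gives
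$$h=\frac1{s_1+s_2}\Big(\frac{s_2}{1+s_1}+\frac{s_1T}{T-s_2}\Big)
=1-\frac{s_1s_2}{s_1+s_2}\Big(\frac1{1+s_1}-\frac1{T-s_2}\Big).\tag{4}$$

Conversely, let $s_1,s_2\in(0,D]$ be any pair with a rational ratio. Take $N_1\ge2$ classes of size $1$ and $N_2\ge2$ classes of size $T$, with $N_1s_1=N_2s_2$. Between the two groups, put $w_{ij}=s_1/(DN_2)=s_2/(DN_1)$. Spread the rest of each row evenly over the other classes of the same group.

This $W$ is symmetric and doubly stochastic. It gives $z_i=1+s_1$ on the first group and $z_i=T-s_2$ on the second. Macro Precision is then $r$ times the right side of (4). By continuity, $h$ is the minimum of that expression over $(0,D]^2$, and $rh$ is the infimum of $\zeta$. ∎

The corresponding endpoints for AURPC-OVA are $(r+\Lambda)/2$ and $(r+U)/2$. For a single cycle with $r=1-1/C$, the third statement is the classical inequality $\sum_i1/(C-1+v_i)\le1$ for positive numbers $v_i$ with product $1$.

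We can now assess the sharpness of each part of Theorem 1.

1. The hypothesis $1-q\le\theta(\ln T)$ cannot be weakened for any $T>1$, by Theorem 2(2).
2. For a regular classifier with $r\ge1/2$, the second part reads
$$\zeta(R^x)\le r+(1-r)\beta,\qquad\beta=\operatorname{adv}(W)/C\in[0,1].\tag{5}$$
The case $\beta=0$ is that of symmetric errors, where the bound also follows from [9]. Equality is approached for every $\beta$ as $C\to\infty$. To see this, place a fraction $\beta$ of the classes on a cycle with rapidly growing sizes. Split the others into mutually confused pairs of equal size.
3. A cycle of even length $C$ has $\Phi=2/C$, and its macro Precision can approach $1-1/C$. It can therefore be inflated whenever $1-r>\Phi/2$. So the constant $1/5$ cannot be replaced by any number above $1/2$.

## 5. Analysis of the complexity of finding the largest value

Let $\zeta^*(R)=\sup_x\zeta(R^x)$. For a regular classifier, $r\le\zeta^*\le1$ holds trivially. We show that it is hard to tell the two extremes apart, using the following two results.

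- **Maximum acyclic subgraph** (Guruswami, Håstad, Manokaran, Raghavendra and Charikar [13]). Assume the Unique Games Conjecture [14]. For every $\gamma>0$, it is NP-hard to distinguish weighted digraphs in which some vertex order directs at least a fraction $1-\gamma/2$ of the weight forward from those in which no order directs more than $(1+\gamma)/2$ forward.
- **The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart [15]). The empirical distribution function of $d$ independent, identically distributed draws is at uniform distance more than $z$ from the true one with probability at most $2e^{-2dz^2}$. By integration, the expected distance is at most $\sqrt{\pi/(2d)}$.

A proof of the conjecture has been announced [16], but we keep it as a hypothesis. Our reduction attaches to each class a sample of $d$ neighbors, a device also used to prove hardness of vertex expansion [17].

**Theorem 3.** Assume the Unique Games Conjecture. Fix a rational $r\in[1/2,1)$ and $0<\eta<(1-r)/2$. Given a regular classifier $R$ of accuracy $r$ with rational rates, it is NP-hard to distinguish
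$$\zeta^*(R)\ge1-\eta\qquad\text{from}\qquad\zeta^*(R)\le r+\eta.$$

*Proof.* Choose an integer $d\ge100/\eta^2$ and a rational $\gamma$ with $0<\gamma\le\eta/(4d)$. Call the two cases of the acyclic subgraph problem YES and NO. By starting from a smaller $\gamma$ and rounding the weights, we may assume that the input is a loopless directed multigraph with polynomially many arcs, say $m_0$.

*Balancing the degrees.* Let $E=\sum_v(\operatorname{outdeg}v-\operatorname{indeg}v)_+$. Place the vertices with larger out-degree than in-degree first, and order each of the two parts at random. In expectation, forward arcs outnumber backward arcs by $E$. So if $E>\gamma m_0$, the input is not a NO instance. In that case we output a fixed cyclic classifier with more than $1/\eta$ classes.

Otherwise, add $E$ arcs to equalize the in-degree and out-degree of every vertex. This creates no loops. Delete isolated vertices, and call the result $\Gamma$. Let it have $m$ arcs and common degrees $\deg v$. In the YES case, some order has at most $2\gamma m$ backward arcs. In the NO case, forward arcs outnumber backward arcs by at most $2\gamma m$ in every order.

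*Constructing the classifier.* Number the arcs entering each vertex $v$ by the residues modulo $\deg v$, and put $N=dm$. A class is a tuple
$$i=(f,s_1,\dots,s_d),\qquad f\text{ an arc of }\Gamma,\quad s_l\in\{1,\dots,N\}.$$
There are $C=mN^d$ classes, a polynomial number. Let $K_v$ consist of the classes whose arc $f$ enters $v$, so that $|K_v|=N^d\deg v$.

A class in $K_v$ *selects* the $d$ arcs $f_l=f+s_l$ entering $v$, where addition refers to the numbering above. Let $v_l(i)$ be the tail of $f_l$. Define
$$w_{ji}=\frac1d\sum_{l=1}^d\frac{\mathbf 1[j\in K_{v_l(i)}]}{|K_{v_l(i)}|}.$$
Each column sums to $1$. The diagonal vanishes because $\Gamma$ has no loops. For each $l$, every arc equals $f_l$ for exactly $N^d$ classes. The row of any $j\in K_v$ therefore sums to $N^d\deg v/|K_v|=1$. Hence $R=rI+(1-r)W$ is regular.

*The YES case.* Rank the vertices by the good order, and give each class in $K_v$ the size $Q^{\operatorname{rank}(v)}$. At most a fraction $2\gamma d\le\eta/2$ of the classes select a backward arc. Every other class receives false positives only from classes at least $Q$ times smaller. Its Precision is at least $r/(r+(1-r)/Q)$. Letting $Q\to\infty$ gives $\zeta^*(R)\ge1-\eta/2$.

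*The NO case.* Fix any order of the classes. Let $F_v(i)$ be the fraction of $K_v$ that precedes $i$. For a uniformly random class $i$,
$$\frac1C\sum_{j\prec i}(w_{ji}-w_{ij})=\mathbb E\Big[\frac2d\sum_{l}F_{v_l(i)}(i)-1\Big].\tag{6}$$

Let $\bar F_v$ be the average of $F_{v'}$ over the arcs $v'\to v$. Let $v(i)$ be the vertex with $i\in K_{v(i)}$. Pick an independent uniform representative from each $K_v$. These representatives induce an order of $\Gamma$, whose expected excess of forward arcs is $m\,\mathbb E[2\bar F_{v(i)}(i)-1]$. Therefore
$$\mathbb E[2\bar F_{v(i)}(i)-1]\le2\gamma.\tag{7}$$

To compare (6) with (7), condition on the first coordinate $f$ of $i$, and let $v$ be its head. The selected arcs are then independent and identically distributed. Their law is within total variation distance $\deg v/N\le1/d$ of the uniform law on the arcs entering $v$.

Draw $j_l$ uniformly from $K_{v_l(i)}$, independently for each $l$. The $j_l$ are independent and identically distributed, with a distribution function within $1/d$ of $\bar F_v$. Given the selected arcs, the expectation of their empirical distribution function is $\frac1d\sum_lF_{v_l(i)}$. The Jensen and Dvoretzky–Kiefer–Wolfowitz inequalities now give
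$$\mathbb E\max_j\Big|\frac1d\sum_lF_{v_l(i)}(j)-\bar F_v(j)\Big|\le\sqrt{\frac\pi{2d}}+\frac1d.$$

The maximum covers $j=i$. So (6) exceeds the left side of (7) by at most $5/\sqrt d$. The order was arbitrary, and hence
$$\operatorname{adv}(W)/C\le2\gamma+5/\sqrt d\le\eta.$$
Inequality (5) gives $\zeta^*(R)\le r+\eta$. ∎

For $r>1/2$, the matrix $Z=R^{\mathsf T}/r$ has unit diagonal and entries in $[0,1]$, and it is strictly diagonally dominant. Dropping symmetry alone thus turns the polynomial case of [9] into a problem where the trivial approximation is optimal.

We close the analysis with macro-F1, which is $\frac1C\sum_i2m_{ii}/(n_i+k_i)$.

**Corollary 1.**

1. Theorem 1 holds for macro-F1 with
$$\nu_{ji}=\frac{2m_{ii}m_{ji}}{(n_i+k_i)^2},\qquad q=\min_i\frac{n_i+m_{ii}}{n_i+k_i}.$$
2. Put $r'=(1+r)/2$. Over regular classifiers of accuracy $r$ and test sets with RRT at most $T$, macro-F1 has infimum $(r/r')\Lambda(r',T)$ and supremum $(r/r')U(r',T)$. It can exceed $r$ if and only if $1-r>2\theta(\ln T)$.
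3. Assume the Unique Games Conjecture. For every rational $r\in(0,1)$ and every sufficiently small $\eta>0$, it is NP-hard to distinguish regular classifiers of accuracy $r$ whose supremum of macro-F1 is at most $r+\eta$ from those for which it is at least $2r/(1+r)-\eta$.

*Proof.* Form $\tilde M$ from $M$ by replacing each $m_{ii}$ with $n_i+m_{ii}$. The F1 score of class $i$ in $M^b$ equals its Precision in $\tilde M^b$ times $2m_{ii}/(n_i+m_{ii})$. This factor does not depend on $b$. Multiplying the class-wise inequality in Lemma 2 by it gives (1) with the new $\nu$ and $q$. The proof of Theorem 1 uses nothing else about the index.

For a regular classifier, the same identity says that the macro-F1 of $R^x$ is $(r/r')\,\zeta\big(((I+R)/2)^x\big)$. The map $R\mapsto(I+R)/2$ is a bijection between regular classifiers of accuracies $r$ and $r'$. Theorems 2 and 3 give the remaining statements. ∎

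## 6. Discussion on the use of the indices

Table 2 evaluates the formulas of Theorem 2 and Corollary 1. Its last two columns give the RRT that must be exceeded before imbalance can raise the index of any regular classifier.

**Table 2.** Range of macro Precision for regular classifiers, and thresholds for inflation (rounded).

| $r$ | RRT $\le10$ | RRT $\le100$ | RRT $\le1000$ | Threshold for macro Precision and AURPC-OVA | Threshold for macro-F1 |
|---|---|---|---|---|---|
| 0.7 | 0.514–0.700 | 0.241–0.719 | 0.089–0.755 | 14.5 | 740 |
| 0.9 | 0.730–0.900 | 0.405–0.900 | 0.165–0.900 | $2.2\times10^4$ | $4.9\times10^8$ |

The two directions of the distortion occur on very different scales. For fixed $r$ and large $T$, taking $s_1=\sqrt T$ and $s_2=D$ in (4) shows that $\Lambda=O(T^{-1/2})$. Inflation, in contrast, starts only beyond $T=e^{L^*}$. Since $(1-r)L^*=1-L^*/(e^{L^*}-1)$, this threshold is asymptotic to $e^{1/(1-r)}$ as $r\to1$.

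For an accurate regular classifier, an AURPC-OVA or macro-F1 value measured at moderate RRT is therefore a lower bound on the balanced value. It may be a very loose one, which supports the recommendation in [1] to report mAURPC-OVA. For other classifiers, Theorem 1(1) bounds the possible gain by a linear expression, and its hypothesis can be checked on a single confusion matrix.

## 7. Conclusion and future works

We have determined the direction and extent of the Type 1 distortion of three precision-based indices for regular classifiers, and bounded the gain for arbitrary ones. To inflate the macro Precision of a regular classifier with accuracy $r\ge1/2$, all of the following are necessary:

- an RRT above $e^{L^*(r)}$;
- more than $1/(1-r)$ classes;
- errors with a preferred direction;
- a conductance below $5(1-r)$.

Three questions remain. The best constant in Theorem 1(3) lies between $1/5$ and $1/2$. The favorable test sets in Theorem 3 may have exponentially large RRT, and we have not determined the complexity for a fixed RRT just above the threshold. Finally, Assumption 1 ignores sampling error, so finite-sample versions of the bounds would be useful.
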